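\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\title{An Elementary Convergence Proof for Distributed Circumnavigation Control with Utility-based Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Yao, Luo, Lu and Xiao designed a distributed law that makes heterogeneous robots circle a target, with spacing determined by their \textit{utilities}. Their main theorem gives exponential convergence when the utilities are positive and change finitely often, and no robot starts on the axis of rotation. In this paper, we prove that theorem by differentiating one sum of squared spacing errors and applying the Cauchy--Schwarz inequality once. No graph theory, eigenvalue or consensus theorem is needed, and the rate is explicit. The same calculation covers infinitely many changes, provided that every desired spacing has a positive limit. The formation then still converges, and it does so exponentially exactly when the desired spacing does.
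\end{abstract}

\section{Introduction}

In \textit{circumnavigation control}, a team of robots must reach a circle around a target and travel along it with a given angular speed and spacing. When each robot listens only to its two neighbours, the main task of the analysis is to show that local corrections produce the right global spacing.

Several studies carry out this task with linear consensus theory. Franchi, Stegagno and Oriolo \cite{franchi} treat equal spacing in 3D space through the spectrum of a ring Laplacian. Wang, Xie and Cao \cite{wang} treat any fixed spacing for agents confined to a circle. Yao, Luo, Lu and Xiao \cite{yao} work in 3D space and let the spacing depend on the robots' utilities. The proof of their main result, Theorem~1 of \cite{yao}, rests on a limit theorem of Olfati-Saber and Murray \cite{olfati} and on an explicit left eigenvector. Their Remark~2 also suggests a Lyapunov function, without working out the argument.

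Sums of squares have been used for related laws with equal shares. Leonard and Olshevsky \cite[Lemma~5]{leonard} bound an eigenvalue for coverage of a line by telescoping and the Cauchy--Schwarz inequality, a device that goes back at least to Landau and Odlyzko \cite{landau}. Zhai \cite[Lemmas~2 and~3]{zhai} differentiates the variance of workloads on a ring, and then quotes a matrix inequality to obtain exponential decay. These are the closest arguments to ours that we know. We borrow both devices. We also divide each spacing by its desired value, an idea that we recall from \cite{wang}.

This paper contributes a short, self-contained proof of Theorem~1 of \cite{yao}. Its ingredients are classical. The simplification comes from applying them to the relative spacing errors, for which the control law is a difference of neighbouring terms and the only constraint needed is that the spacings sum to $2\pi$. The angular part of the proof then consists of three displayed formulas and quotes no stability result. Two supplements, which that proof does not use, treat order preservation and utilities that never stop changing.

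Section~\ref{sec2} states the problem. Section~\ref{sec3} recalls the algorithm and gives the proofs. Section~\ref{sec4} tests the rate and the hypotheses on examples, and Section~\ref{sec5} concludes.

\section{Problem Formulation} \label{sec2}

We use the model of \cite{yao}. There are $n\ge 2$ robots with positions $p_i\in\mathbb{R}^3$ and dynamics
\begin{equation} \label{model}
\dot p_i=u_i,\qquad i=1,\dots,n.
\end{equation}
A frame centred at the target has origin $p_b(t)$ and rotation matrix $R_b(t)$, both continuously differentiable. Let $q_i=(\rho_i,\varphi_i,z_i)^T$ be the cylindrical coordinates of $R_b^T(p_i-p_b)$. We assume throughout that $\rho_i(0)>0$, since otherwise neither the angle nor the control law is defined.

The robots are labelled so that $0\le\varphi_1(0)\le\dots\le\varphi_n(0)<2\pi$, and each angle is then followed continuously as a real number. The indices before and after $i$ in cyclic order are $i^-$ and $i^+$; they coincide when $n=2$. The spacings are $\Delta_i=\varphi_{i^+}-\varphi_i$ for $i<n$ and $\Delta_n=\varphi_1-\varphi_n+2\pi$.

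\begin{definition}[Utility and Desired Spacing]
The utility of robot $i$ is a piecewise constant function $\mu_i(t)>0$. The desired spacings are
\begin{equation} \label{f}
f_i=\frac{\mu_i+\mu_{i^+}}{\mu_1+\dots+\mu_n}\,\pi .
\end{equation}
\end{definition}

Equation \eqref{f} is the spacing prescribed by Formation Guideline~1 of \cite{yao}. Piecewise constant functions are taken to be right-continuous, with finitely many jumps in each bounded interval. At a jump, derivatives are taken from the right. At all times,
\begin{equation} \label{sum}
\sum_{i=1}^n\Delta_i=\sum_{i=1}^n f_i=2\pi .
\end{equation}

\begin{definition}[Circumnavigation Based on Utilities]
Let $\rho^*>0$ and $\omega^*\in\mathbb{R}$, and suppose that the limits $f_i^\infty=\lim_{t\to\infty}f_i(t)$ exist. A control law solves the circumnavigation problem if, for every $i$,
\begin{equation} \label{goal}
\rho_i\to\rho^*,\qquad \Delta_i\to f_i^\infty,\qquad \dot\varphi_i\to\omega^*,\qquad z_i\to 0\qquad (t\to\infty).
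\end{equation}
\end{definition}

\begin{remark}
The final height is $0$, as in Theorem~1 of \cite{yao}. The proof given there deduces the existence of $f_i^\infty$ from piecewise constancy and lets $t\to\infty$ with the utilities fixed. Thus ``piecewise constant'' means finitely many changes in that theorem, and this is the setting of Theorem~\ref{main} below. Infinitely many changes are treated in Theorem~\ref{infinite}.
\end{remark}

\section{Convergence of the Utility-based Control Algorithm} \label{sec3}

Let $J_i$ be the Jacobian of the cylindrical coordinates at $R_b^T(p_i-p_b)$. Its determinant is $1/\rho_i$, and the chain rule gives $\dot q_i=J_i[\dot R_b^T(p_i-p_b)+R_b^T(u_i-\dot p_b)]$. While $\rho_i>0$, the feedback of \cite{franchi},
\begin{equation} \label{feedback}
u_i=\dot p_b+R_b\bigl(J_i^{-1}v_i-\dot R_b^T(p_i-p_b)\bigr),
\end{equation}
therefore yields $\dot q_i=v_i$. The algorithm of \cite{yao} chooses $v_i$ so that
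\begin{equation} \label{law}
\dot\rho_i=k_\rho(\rho^*-\rho_i),\qquad
\dot\varphi_i=\omega^*+k_\varphi(\bar\varphi_i-\varphi_i),\qquad
\dot z_i=-k_z z_i ,
\end{equation}
with positive gains $k_\rho,k_\varphi,k_z$ and
\begin{equation} \label{bar}
\bar\varphi_i=\varphi_{i^-}+\alpha_i(\Delta_{i^-}+\Delta_i),\qquad
\alpha_i=\frac{\mu_{i^-}+\mu_i}{\mu_{i^-}+2\mu_i+\mu_{i^+}}=\frac{f_{i^-}}{f_{i^-}+f_i}.
\end{equation}
For $i=1$, the term $\varphi_{i^-}$ in \eqref{bar} stands for $\varphi_n-2\pi$. Hence this term equals $\varphi_i-\Delta_{i^-}$ for every $i$.

\textbf{Notations.} All sums run from $1$ to $n$. We write $e_i=\bar\varphi_i-\varphi_i$, so that $\dot\varphi_i=\omega^*+k_\varphi e_i$ and $\dot\Delta_i=k_\varphi(e_{i^+}-e_i)$.

\begin{theorem}[{Theorem 1 of \cite{yao}, with an explicit rate}] \label{main}
Let $n\ge2$ robots with $\rho_i(0)>0$ obey \eqref{model} and \eqref{feedback}--\eqref{bar}. Suppose that their utilities are positive and change finitely often. Then all four limits in \eqref{goal} hold with exponential speed. In particular, $\Delta_i-f_i^\infty$ and $\dot\varphi_i-\omega^*$ are $O(\exp(-\lambda t))$, where
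\[
\lambda=\frac{k_\varphi}{\pi\sum_j 1/f_j^\infty}.
\]
\end{theorem}

\begin{proof}
By \eqref{law}, $\rho_i=\rho^*+(\rho_i(0)-\rho^*)\exp(-k_\rho t)$ and $z_i=z_i(0)\exp(-k_z t)$. In particular $\rho_i$ stays positive, so \eqref{feedback} is always defined.

Consider times after the last change, when $f_i=f_i^\infty$. Put
\[
x_i=\frac{\Delta_i-f_i}{f_i},\qquad w_i=\frac1{f_{i^-}}+\frac1{f_i},\qquad V=\sum_i f_ix_i^2 .
\]
By \eqref{bar},
\begin{equation} \label{one}
e_i=\alpha_i(\Delta_{i^-}+\Delta_i)-\Delta_{i^-}
=\frac{f_{i^-}\Delta_i-f_i\Delta_{i^-}}{f_{i^-}+f_i}
=\frac{x_i-x_{i^-}}{w_i}.
\end{equation}
Since $f_i\dot x_i=\dot\Delta_i$, a cyclic shift of the index gives
\begin{equation} \label{two}
\dot V=2k_\varphi\sum_i x_i(e_{i^+}-e_i)
=-2k_\varphi\sum_i(x_i-x_{i^-})e_i
=-2k_\varphi\sum_i w_ie_i^2 .
\end{equation}
By \eqref{sum}, $\sum_i f_ix_i=0$, so $\min_i x_i\le0\le\max_i x_i$. A tour of the ring goes from the minimum to the maximum and back. Hence $2\max_i|x_i|\le\sum_i|x_i-x_{i^-}|=\sum_i w_i|e_i|$, and the Cauchy--Schwarz inequality gives
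\begin{equation} \label{three}
V\le2\pi\max_i x_i^2
\le\frac{\pi}{2}\Bigl(\sum_i w_i\Bigr)\sum_i w_ie_i^2
=\frac{k_\varphi}{\lambda}\sum_i w_ie_i^2 .
\end{equation}
Thus $\dot V\le-2\lambda V$, so $V\exp(2\lambda t)$ does not increase and every $x_i$ is $O(\exp(-\lambda t))$. The same holds for $\Delta_i-f_i=f_ix_i$ and for $\dot\varphi_i-\omega^*=k_\varphi(x_i-x_{i^-})/w_i$. \qed
\end{proof}

\begin{remark}
The proof in \cite{yao} writes the law in matrix form, checks strong connectivity, and applies the limit theorem of \cite{olfati} to the vector of the $e_i$. It then exhibits a left eigenvector to show that the limit is zero, and solves a chain of ratios to recover the spacing. Formulas \eqref{one}--\eqref{three} replace all of these steps, including the quoted theorem.

The Lyapunov function suggested in Remark~2 of \cite{yao} is a constant multiple of $\sum_i w_ie_i^2$, which appears here as the dissipation of $V$. Completing that suggestion along the same lines takes analogues of \eqref{two} and \eqref{three} and two more steps: proving $\sum_i w_ie_i=0$, and passing from the $e_i$ back to the spacing. With $V$, the constraint is just \eqref{sum}, and the quantity that decays is already the spacing error.
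\end{remark}

\begin{remark}
The proof uses only that the $f_i$ are positive, that they sum to $2\pi$, and that $\alpha_i=f_{i^-}/(f_{i^-}+f_i)$. It therefore covers any fixed positive spacing, as well as Formation Guideline~2 of \cite{yao}, for which one takes $f_i=2\pi\mu_i/\sum_j\mu_j$ and $\alpha_i=\mu_{i^-}/(\mu_{i^-}+\mu_i)$. Nothing is assumed about the angles at the last change. So the proof also applies after finitely many arrivals and departures, if at least two robots remain, all off the axis and relabelled as a ring.
\end{remark}

This completes the treatment of the main theorem. To allow infinitely many changes, we first bound the spacings. The next statement is a quantitative form of the order preservation in Theorem~2 of \cite{yao}; see also \cite{wang}.

\begin{theorem} \label{order}
Under \eqref{law} and \eqref{bar}, with any positive piecewise constant utilities and the labelling of Section~\ref{sec2}, $\Delta_i(t)\ge\Delta_i(0)\exp(-2k_\varphi t)\ge0$ for all $i$ and all $t\ge0$.
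\end{theorem}

\begin{proof}
Suppose first that all $\Delta_i(0)>0$. While all spacings are nonnegative, $e_i=\alpha_i\Delta_i-(1-\alpha_i)\Delta_{i^-}$ lies in $[-\Delta_{i^-},\Delta_i]$, so $\dot\Delta_i=k_\varphi(e_{i^+}-e_i)\ge-2k_\varphi\Delta_i$. The claimed bound therefore holds up to and including the first time at which a spacing vanishes, so there is no such time. The case of equal initial angles follows by continuity, because $\Delta(t)$ depends linearly on $\Delta(0)$. \qed
\end{proof}

\begin{theorem} \label{infinite}
In Theorem~\ref{main}, allow the utilities to change infinitely often, and suppose that $f_i(t)\to f_i^\infty>0$ for every $i$. Then \eqref{goal} holds. All four limits are attained exponentially for every robot if and only if every $f_i(t)$ converges exponentially.
\end{theorem}

\begin{proof}
The radii and heights behave as before. Define $x_i$, $w_i$ and $V$ with $f_i^\infty$ in place of $f_i$, and let $\alpha_i^\infty=\lim_{t\to\infty}\alpha_i(t)\in(0,1)$. Formula \eqref{one} becomes
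\[
e_i=\hat e_i+d_i,\qquad \hat e_i=\frac{x_i-x_{i^-}}{w_i},\qquad
d_i=(\alpha_i-\alpha_i^\infty)(\Delta_{i^-}+\Delta_i).
\]
By Theorem~\ref{order} and \eqref{sum}, $|d_i|\le2\pi|\alpha_i-\alpha_i^\infty|$. Formula \eqref{three} holds with $\hat e_i$ in place of $e_i$. Computing as in \eqref{two} and using $-2\hat e_id_i\le\hat e_i^2+d_i^2$, we get
\[
\dot V=-2k_\varphi\sum_i w_i\hat e_i(\hat e_i+d_i)\le-\lambda V+h,\qquad
h=k_\varphi\sum_i w_id_i^2 .
\]
Since $V$ is continuous across the changes,
\[
V(t)\le V(0)\exp(-\lambda t)+\int_0^t\exp(-\lambda(t-s))\,h(s)\,ds .
\]
Now $h\to0$, so $V\to0$ and $e_i\to0$, which proves \eqref{goal}. If the $f_i$ converge exponentially, then so do the $\alpha_i$, and hence $h$, $V$ and the $e_i$.

Conversely, suppose that the limits in \eqref{goal} are attained exponentially. For large $t$ we have $\alpha_i=(e_i+\Delta_{i^-})/(\Delta_{i^-}+\Delta_i)$, so $\alpha_i$ converges exponentially. The relations $f_i/f_{i^-}=1/\alpha_i-1$ and \eqref{sum} express each $f_i$ as a smooth function of $(\alpha_2,\dots,\alpha_n)\in(0,1)^{n-1}$. Hence the $f_i$ converge exponentially too. \qed
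\end{proof}

\section{Examples and Analysis} \label{sec4}

Simulations and robot experiments are reported in \cite{yao}. The examples here are exact calculations.

\subsection{Equal Utilities}

If all utilities are equal, then $\lambda=2k_\varphi/n^2$ and $\dot\Delta_i=\frac12k_\varphi(\Delta_{i^+}-2\Delta_i+\Delta_{i^-})$. One solution is
\[
\Delta_i=\frac{2\pi}{n}+\frac{\pi}{n}\exp(-\sigma t)\cos\frac{2\pi i}{n},\qquad
\sigma=k_\varphi\Bigl(1-\cos\frac{2\pi}{n}\Bigr)\le\pi^2\lambda .
\]
For equal utilities, the rate in Theorem~\ref{main} is therefore within a factor $\pi^2$ of the best possible rate, for every $n$.

\subsection{Infinitely Many Changes}

Take $n=3$, $\mu_1=1+1/(1+\lfloor t\rfloor)$ and $\mu_2=\mu_3=1$. All $f_i$ tend to $2\pi/3$, but the error of $f_2$ is of order $1/t$. By Theorem~\ref{infinite}, the formation converges but not exponentially. So the finiteness assumption in Theorem~\ref{main} cannot simply be deleted.

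The assumption $f_i^\infty>0$ in Theorem~\ref{infinite} cannot be deleted either. Take $n=6$ and utilities $(1,\epsilon,\epsilon,1,\epsilon,\epsilon)$, where $\epsilon(t)>0$ is piecewise constant, tends to $0$, and satisfies $\int_0^\infty\epsilon\,dt<1/(4k_\varphi)$. Then $f^\infty=\frac{\pi}{2}(1,0,1,1,0,1)$, so \eqref{goal} would force
\[
D=\varphi_5+\varphi_6-\varphi_2-\varphi_3=\Delta_2+2\Delta_3+2\Delta_4+\Delta_5
\]
to tend to $2\pi$. With $\eta=2\epsilon/(1+3\epsilon)$, equation \eqref{bar} gives $e_2+e_3=\eta(\Delta_3-\Delta_1)$ and $e_5+e_6=\eta(\Delta_6-\Delta_4)$. By Theorem~\ref{order} and \eqref{sum}, $|\dot D|\le4\pi k_\varphi\epsilon$, so the total variation of $D$ is less than $\pi$. For $\Delta(0)=\frac{\pi}{8}(1,2,5,5,2,1)$ we have $D(0)=3\pi$, and \eqref{goal} fails.

\section{Concluding Remarks and Future Work} \label{sec5}

For positive utilities that change finitely often and robots that start off the axis, exponential convergence of the algorithm of \cite{yao} follows from the three formulas \eqref{one}--\eqref{three}. With one error term added, they also handle infinitely many changes when the desired spacings have positive limits.

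As in \cite{yao}, the robots are points with unrestricted velocity. It remains to be seen whether an equally short argument can account for speed limits and for the physical size of the robots.

\end{document}
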